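# A short convergence proof for a derivative-free linesearch method in bound constrained mixed-integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization over a bounded box of a function of continuous and integer variables, continuously differentiable in the continuous ones. Liuzzi, Lucidi and Rinaldi showed that their Algorithm DFL produces stationary limit points along the iterations at which its integer decrease threshold is reduced. We give a short, self-contained proof of this theorem. Like the original proof, it takes every accepted step to be feasible and to give sufficient decrease. It rests on one lemma: near a nonstationary point, some coordinate search cannot return a short step. We also show by examples that the convergence claims for the two companion algorithms, DFL$_{\rm ord}$ and SDFL, fail as printed, and we derive them from the same lemma after small changes to those algorithms.

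**Keywords** Derivative-free optimization · Bound constraints · Mixed-integer nonlinear programming · Linesearch methods

## 1 Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad l\le x\le u,\qquad x_i\in\mathbb Z\ \ (i\in I_z), \tag{1}$$

where $I_z\subseteq\{1,\dots,n\}$ and $l,u\in\mathbb R^n$, with $l_i<u_i$ for all $i$ and $l_i,u_i\in\mathbb Z$ for $i\in I_z$. The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable in the variables with indices in $I_c=\{1,\dots,n\}\setminus I_z$. Algorithms may use only its values.

The methods of [1, 10] alternate continuous steps with the inspection of a prescribed discrete neighborhood. In [8], Liuzzi, Lucidi and Rinaldi use linesearches for both kinds of variables. Their basic method is Algorithm DFL, whose convergence theorem [8, Theorem 10] is our subject. The method was later extended to nonlinear constraints [9] and to nonsmooth functions [5].

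The proof in [8] uses two propositions on cones of feasible directions and handles the stepsizes by splitting the iterations into subsequences. For the main step, stationarity in the continuous variables, it refers to Lucidi and Sciandrone [11]. An argument of that type is written out in [3, Sects. 3–4]. It constructs an auxiliary step for each outcome of the linesearch and each feasible coordinate direction, sometimes from a different base point, and passes to the limit in the resulting mean value inequalities. The recent analysis in [2] treats a modified method for continuous problems with a Lipschitz gradient. It obtains complexity bounds, and distinguishes cases according to the outcome of the search and the position of the point relative to the bounds.

We look at the set of acceptable steps instead of the outcomes of the search. Near a point where a feasible continuous coordinate direction has negative slope, all steps in a fixed interval $(0,\varepsilon]$ are acceptable along that direction, and none is acceptable along its opposite. A search with a small tentative step can then neither fail, nor go the wrong way, nor stop early. This contradicts the fact that the steps tend to zero. No cones or auxiliary steps are needed, and boundary points require no separate treatment. The splitting of the iterations is replaced by a one-line estimate of an upper limit.

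The ingredients have precedents. Deriving a contradiction from uniform progress near a nonstationary point is the pattern of Polak's algorithm models [12]. The success of small steps along a descent direction is basic to direct search [7], and a whole window of acceptable steps appears in [6]. Expansion as a safeguard against short steps comes from [4, 11], and [2] uses it to identify active bounds. The algorithms, the sufficient decrease estimate and the limit argument for the integer variables are those of [8]. Our contribution is their arrangement into a shorter proof, together with the examples and amendments below.

Section 2 fixes the terminology. Section 3.1 contains the whole proof for DFL, under the convention on expansion steps stated in Remark 5. Sections 3.2 and 3.3 treat amended versions of DFL$_{\rm ord}$ and SDFL, and the main theorem does not depend on them. Section 4 shows that the printed versions need correction, and Sect. 5 concludes.

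## 2 Definitions and notations

Let $X=\{x:l\le x\le u\}$, and let $F$ be the feasible set of (1). We write $v_c$ and $v_z$ for the continuous and integer parts of a vector $v$, $\nabla_c f$ for the gradient in the continuous variables, and $e_i$ for the $i$th unit vector. The discrete neighborhood of $x$ is

$$\mathcal N_z(x)=\{x\pm e_i: i\in I_z\}.$$

A convergent sequence in $F$ has an eventually constant integer part. Hence $f$ is continuous on the compact set $F$, and bounded there. The first two definitions are taken from [8].

**Definition 1** (Stationary point) A point $x^*\in F$ is *stationary* if

$$\nabla_c f(x^*)^T(x-x^*)_c\ge0\quad\text{for all }x\in X, \tag{2}$$

$$f(x^*)\le f(x)\quad\text{for all }x\in\mathcal N_z(x^*)\cap X. \tag{3}$$

**Definition 2** (Strong stationary point) A stationary point $x^*$ is *strong stationary* if every $\bar x\in\mathcal N_z(x^*)\cap X$ with $f(\bar x)=f(x^*)$ is also stationary.

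**Definition 3** (Improving direction) A direction $p=\pm e_i$ is *improving* at $x\in F$ if either

- $i\in I_c$, $x+tp\in X$ for small $t>0$, and $\nabla_c f(x)^Tp_c<0$; or
- $i\in I_z$, $x+p\in X$, and $f(x+p)<f(x)$.

**Proposition 4** *A point $x^*\in F$ with no improving direction is stationary.*

*Proof* A violation of (3) is an improving direction by definition. If $x$ violates (2), then some term $\partial_i f(x^*)(x_i-x_i^*)$ with $i\in I_c$ is negative, and $\operatorname{sign}(x_i-x_i^*)\,e_i$ is improving. □

## 3 The algorithms and their convergence

### 3.1 The distributed scheme

We write the Continuous search and the Discrete search of [8] as one procedure. Fix $\gamma>0$ and $\delta\in(0,1)$. Given a coordinate $i$ and a threshold $\xi$, call a step $t>0$ *acceptable* from $y$ along $q=\pm e_i$ if $y+tq\in F$ and

$$f(y+tq)\le f(y)-\begin{cases}\gamma t^2,& i\in I_c,\\ \xi,& i\in I_z.\end{cases}$$

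Put $\delta_i=\delta$ for $i\in I_c$ and $\delta_i=1/2$ for $i\in I_z$. Below, $d=\pm e_i$, and the tentative step $\tilde\alpha>0$ is an integer when $i\in I_z$.

> **Search** $(i,y,d,\tilde\alpha,\xi)$
>
> **Step 1.** For $q=d$ and then for $q=-d$: let $\bar\alpha$ be the largest step with $y+\bar\alpha q\in F$, set $\alpha=\min\{\bar\alpha,\tilde\alpha\}$, and go to Step 2 if $\alpha$ is acceptable along $q$. If both trials fail, return $(0,d)$.
>
> **Step 2.** While $\alpha<\bar\alpha$ and $\beta=\min\{\bar\alpha,\alpha/\delta_i\}$ is acceptable along $q$, set $\alpha\leftarrow\beta$. Then return $(\alpha,q)$.

The loop is finite, because $\alpha$ grows geometrically and cannot pass $\bar\alpha$. For $i\in I_z$ the returned step is an integer. The output $(\alpha,q)$ has two properties.

**(A)** If $\alpha=0$, then $\tilde\alpha$ is acceptable along neither $e_i$ nor $-e_i$.

**(B)** If $\alpha>0$, then $\alpha$ is acceptable along $q$ and $\alpha/\delta_i$ is not.

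Indeed, an acceptable $\tilde\alpha$ is not shortened in Step 1, and so passes its test. When Step 2 ends, $\alpha/\delta_i$ either exceeds $\bar\alpha$ or has just been rejected.

**Remark 5** The loop printed in [8] tests $\alpha/\delta_i$ even when it exceeds $\bar\alpha$, and afterwards cuts the step back to $\bar\alpha$ without testing it. The proof of [8, Lemma 7] treats the expanded points as feasible and the returned steps as giving sufficient decrease. Without such a convention the theorem is false (Example 10). We truncate before testing, as in the later papers [3, 5]. One may instead reject infeasible trial points. Our proof uses only (A), (B) and integrality, so it covers both readings. It also covers every run of the printed loop whose returned steps give sufficient decrease.

> **Algorithm DFL**
>
> **Data.** $\theta\in(0,1)$, $\xi_0>0$, $x_0\in F$; $d_0^i=e_i$ for all $i$; $\tilde\alpha_0^i>0$ for $i\in I_c$ and $\tilde\alpha_0^i=1$ for $i\in I_z$.
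>
> **For** $k=0,1,\dots$
>
> 1. Set $y_k^1=x_k$. For $i=1,\dots,n$, compute $(\alpha_k^i,d_{k+1}^i)$ by Search$(i,y_k^i,d_k^i,\tilde\alpha_k^i,\xi_k)$, set $y_k^{i+1}=y_k^i+\alpha_k^id_{k+1}^i$, and set
> $$\tilde\alpha_{k+1}^i=\begin{cases}\alpha_k^i,&\alpha_k^i>0,\\ \theta\tilde\alpha_k^i,&\alpha_k^i=0,\ i\in I_c,\\ \max\{1,\lfloor\tilde\alpha_k^i/2\rfloor\},&\alpha_k^i=0,\ i\in I_z.\end{cases}\tag{4}$$
> 2. If $(y_k^{n+1})_z=(x_k)_z$ and $\tilde\alpha_k^i=1$ for all $i\in I_z$, set $\xi_{k+1}=\theta\xi_k$. Otherwise set $\xi_{k+1}=\xi_k$.
> 3. Choose any $x_{k+1}\in F$ with $f(x_{k+1})\le f(y_k^{n+1})$.

Let $H=\{k:\xi_{k+1}<\xi_k\}$. Only the $i$th search changes coordinate $i$. Thus $k\in H$ exactly when $\alpha_k^i=0$ and $\tilde\alpha_k^i=1$ for all $i\in I_z$.

The following lemma concerns an arbitrary sequence of calls to Search.

**Lemma 6** *Fix $i$, and let $y_k\to\bar x$ in $F$. Let $\alpha_k$ be the step returned by Search along coordinate $i$ from $y_k$, with tentative step $\tilde\alpha_k$ and threshold $\xi_k$. Suppose that $\alpha_k\to0$ and that*

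- *$\tilde\alpha_k\to0$, if $i\in I_c$;*
- *$\tilde\alpha_k=1$ and $\xi_k\to0$, if $i\in I_z$.*

*Then neither $e_i$ nor $-e_i$ is improving at $\bar x$.*

*Proof* Suppose that $p=\pm e_i$ is improving. We may assume that $(y_k)_z=\bar x_z$ for all $k$.

If $i\in I_z$, then $y_k+p\in F$ and

$$f(y_k+p)-f(y_k)+\xi_k\ \to\ f(\bar x+p)-f(\bar x)<0.$$

So $\tilde\alpha_k=1$ is acceptable for large $k$, and (A) gives $\alpha_k\ge1$, a contradiction.

If $i\in I_c$, choose $\varepsilon>0$ so small that $\bar x+2\varepsilon p\in X$ and that $\nabla_cf(x)^Tp_c\le-\gamma\varepsilon$ whenever $x_z=\bar x_z$ and $\|x-\bar x\|\le2\varepsilon$. Take $k$ such that $\|y_k-\bar x\|$, $\tilde\alpha_k$ and $\alpha_k/\delta$ are all at most $\varepsilon$. For $0<t\le\varepsilon$ we have $y_k+tp\in F$ and, by the mean value theorem,

$$f(y_k+tp)\le f(y_k)-\gamma\varepsilon t\le f(y_k)-\gamma t^2,\qquad f(y_k-tp)>f(y_k).$$

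Thus every step in $(0,\varepsilon]$ is acceptable along $p$, and none is acceptable along $-p$. By (A), $\alpha_k>0$. By (B), the returned direction is $p$ and $\alpha_k/\delta$ is not acceptable along it. This is impossible, since $\alpha_k/\delta\in(0,\varepsilon]$. □

We can now prove [8, Theorem 10].

**Theorem 7** *Let $\{x_k\}$ be generated by Algorithm DFL for Problem (1), with the convention of Remark 5. Then*

(i) *$H$ is infinite, and $\{x_k\}_H$ has a limit point;*

(ii) *every limit point of $\{x_k\}_H$ is stationary.*

*Proof* By (B), no search increases $f$. Hence $\{f(x_k)\}$ is nonincreasing and bounded, so $\Delta_k=f(x_k)-f(x_{k+1})\to0$. No search of iteration $k$ lowers $f$ by more than $\Delta_k$.

For $i\in I_c$, this and (4) give

$$\gamma(\alpha_k^i)^2\le\Delta_k,\qquad \tilde\alpha_{k+1}^i\le\max\{\theta\tilde\alpha_k^i,\alpha_k^i\}.$$

So $\alpha_k^i\to0$, the sequence $\{\tilde\alpha_k^i\}$ is bounded, and its upper limit $L$ satisfies $L\le\theta L$. Therefore

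$$\alpha_k^i\to0\quad\text{and}\quad\tilde\alpha_k^i\to0\qquad(i\in I_c). \tag{5}$$

Point (i). If $H$ were finite, $\xi_k$ would eventually be a positive constant, and so eventually exceed $\Delta_k$. From then on every integer search would return $0$, and (4) would bring every integer tentative step down to $1$. All later iterations would belong to $H$, a contradiction. Thus $H$ is infinite and $\xi_k\to0$. A limit point exists because $F$ is compact.

Point (ii). Let $x_k\to x^*$ along $K\subseteq H$. For $k\in K$, the integer steps are $0$ and the integer tentative steps are $1$. Together with (5), this gives $y_k^i\to x^*$ along $K$ for every $i$. Lemma 6 therefore applies to every coordinate, and $x^*$ is stationary by Proposition 4. □

### 3.2 The partially distributed scheme

Let $I_c=\{1,\dots,r\}$. An iteration of Algorithm DFL$_{\rm ord}$ [8, Sect. 3.2] performs the first $r$ searches of DFL and reaches $y_k^{r+1}$. It then searches each integer coordinate from this same point, with threshold $0$, and updates the tentative steps by (4). Let $C_k$ consist of $y_k^{r+1}$ and the points reached by these integer searches. The next iterate is any $x_{k+1}\in F$ with $f(x_{k+1})\le\min_{x\in C_k}f(x)$.

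According to [8, Theorem 13], every limit point is stationary. Example 11 shows that this can fail, because a better neighbor may never be examined. We amend the algorithm by *adding the points of $\mathcal N_z(y_k^{r+1})\cap X$ to $C_k$*. This costs at most $2|I_z|$ further evaluations per iteration.

**Theorem 8** *The sequence generated by the amended Algorithm DFL$_{\rm ord}$ has limit points, and all of them are stationary.*

*Proof* Limit points exist by compactness. Since $f(x_{k+1})\le f(y_k^{r+1})$, the proof of (5) applies unchanged. Let $x_k\to x^*$ along $K$. Then $y_k^i\to x^*$ along $K$ for $i\le r+1$, and Lemma 6 excludes improving continuous directions. If $x^*+p\in\mathcal N_z(x^*)\cap X$, then $y_k^{r+1}+p\in C_k$ for large $k\in K$. As $\{f(x_k)\}$ is nonincreasing,

$$f(x^*)\le f(x_{k+1})\le f(y_k^{r+1}+p)\ \to\ f(x^*+p).$$

Proposition 4 completes the proof. □

### 3.3 A scheme with strong stationary limit points

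Algorithm SDFL [8, Sect. 3.3] also explores around neighbors whose value is not much worse than the current one. It uses a parameter $\nu>0$ and the following procedure, in which $i\in I_z$ and $\tilde\alpha^1,\dots,\tilde\alpha^n$ are the current tentative steps.

> **Local search** $(i,y,d,\xi)$
>
> **Step 1.** Let $\bar\alpha$ be the largest step with $y+\bar\alpha d\in F$. Set $\alpha=\min\{\bar\alpha,\tilde\alpha^i\}$ and $z=y+\alpha d$. If $\alpha=0$ or $f(z)>f(y)+\nu$, stop with failure.
>
> **Step 2.** If $\alpha$ is acceptable along $d$, expand it as in Search and stop with success.
>
> **Step 3** (Grid search). Set $w^1=z$. For $j=1,\dots,n$, let $w^{j+1}$ be the point reached by Search$(j,w^j,e_j,\tilde\alpha^j,\xi^j)$, and stop with success if $f(w^{j+1})\le f(y)-\xi$. If this never happens, stop with failure.

SDFL is obtained from DFL by replacing each integer search with a Local search along $d_k^i$, followed on failure by one along $-d_k^i$. A success in Step 2 is treated as a positive step of DFL, and two failures as a zero step. A success in Step 3 ends the loop over $i$, and the point found becomes $y_k^{n+1}$. In that case the tentative step of coordinate $i$ keeps its value, and we take the same to hold for the skipped coordinates.

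In [8], $\xi^j=\xi$, and Proposition 16 there asserts that the limit points of $\{x_k\}_H$ are strong stationary. Example 12 shows that this can fail, because an unsuccessful Grid search may leave the neighbor it is meant to examine. We make two amendments.

**(a)** In Step 3, use the positive threshold $\xi^j=\xi+f(w^j)-f(y)$. Any nonzero integer step then ends the Grid search with success.

**(b)** Reduce $\xi_k$ exactly when every Local search of iteration $k$ fails and $\tilde\alpha_k^i=1$ for all $i\in I_z$. No coordinate is then skipped when $k\in H$.

**Theorem 9** *For the amended Algorithm SDFL, $H$ is infinite, $\{x_k\}_H$ has limit points, and all of them are strong stationary.*

*Proof* A successful Local search lowers $f$ by at least $\xi_k$. So, as in Theorem 7, $\Delta_k\to0$, the set $H$ is infinite, $\xi_k\to0$, and limit points exist. By (b), the main loop searches each continuous coordinate infinitely often, and its tentative step changes only at those iterations. Applying the proof of (5) to them, and setting $\alpha_k^i=0$ for skipped coordinates, gives (5) again.

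Let $x_k\to x^*$ along $K\subseteq H$. As before, $y_k^i\to x^*$ along $K$. For $k\in K$ and $i\in I_z$ both Local searches fail, so the unit step is acceptable in neither direction, and Search would have returned $0$. Lemma 6 and Proposition 4 show that $x^*$ is stationary.

Now let $\bar x=x^*+p\in X$, where $p=\pm e_i$, $i\in I_z$ and $f(\bar x)=f(x^*)$. Along $K$,

$$z_k=y_k^i+p\to\bar x,\qquad \eta_k=f(z_k)-f(y_k^i)+\xi_k\to0.$$

For large $k\in K$, the point $z_k$ is feasible and $f(z_k)\le f(y_k^i)+\nu$. Since the Local search along $p$ fails, it performs a complete Grid search from $z_k$, with

$$f(y_k^i)-\xi_k<f(w_k^{n+1})\le\dots\le f(w_k^1)=f(z_k).$$

The thresholds of this Grid search lie in $(0,\eta_k]$. Its continuous steps $\alpha$ satisfy $\gamma\alpha^2\le\eta_k$, and its integer steps are $0$ by (a). Hence $w_k^j\to\bar x$ for every $j$. Its tentative steps tend to $0$ for $j\in I_c$ and equal $1$ for $j\in I_z$. By Lemma 6 and Proposition 4, $\bar x$ is stationary. □

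## 4 Counterexamples

The examples below concern the algorithms as printed in [8]. Values of $f$ that are not specified play no role.

**Example 10** (Untested truncation in DFL) Take one integer variable in $[0,3]$, with

$$f(0)=1,\qquad f(1)=f(2)=f(4)=0,\qquad f(3)=2.$$

Let $x_0=0$, $\xi_0=1$ and $x_{k+1}=y_k^2$. The printed loop accepts the steps $1,2,4$ and returns $3$, which increases $f$. The next search goes back to $0$ with step $3$. The third fails and resets the tentative step to $1$. Thus $(x_k,\tilde\alpha_k^1)$ cycles through $(0,1),(3,3),(0,3)$, and $H$ is empty.

In the next two examples, $\theta=1/2$, $\gamma=3$ and $t_k=2^{-k-1}$. There is one continuous variable $t\in[-1,1]$, whose initial value and initial tentative step are both $t_0$. For $c\in\{1,2\}$, a continuous search on $ct^2$ from $t_k$ with tentative step $t_k$ fails: the trial point $2t_k$ increases the function, and the trial point $0$ gains $ct_k^2<\gamma t_k^2$. The tentative step then becomes $t_{k+1}$. Both examples use the free choice of $x_{k+1}$ that the algorithms allow, and neither involves a truncated expansion.

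**Example 11** (DFL$_{\rm ord}$) Let $x=(t,s)$ with $s\in\{0,1,2\}$, and let

$$f(t,0)=-1,\qquad f(t,1)=2t^2,\qquad f(t,2)=t^2.$$

At $x_k=(t_k,1)$ the continuous search fails. The integer search accepts the unit step along $e_2$, with a strict decrease, and does not try $-e_2$. Since $f(t_{k+1},1)=t_k^2/2<f(t_k,2)$, we may take $x_{k+1}=(t_{k+1},1)$. The limit $(0,1)$ is not stationary, because $f(0,0)<f(0,1)$.

**Example 12** (SDFL) Let $x=(s,t)$ with $s\in\{0,1\}$, let $\nu=1$ and $\xi_0=1/4$, and let

$$f(0,t)=t^2,\qquad f(1,t)=t.$$

Suppose that $x_k=(0,t_k)$ and $\xi_k=t_k/2$, with tentative steps $1$ and $t_k$. The Local search along $e_1$ starts a Grid search from $(1,t_k)$. Since $t_k^2\le t_k-\xi_k$, its first search moves back to $(0,t_k)$. Its second search fails there, so the Local search fails. The direction $-e_1$ is infeasible, and the continuous search of the main loop also fails.

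Hence $k\in H$, and choosing $x_{k+1}=(0,t_{k+1})$ reproduces the same situation. The limit $(0,0)$ is not strong stationary: its neighbor $(1,0)$ has the same value, and $-e_2$ is a feasible descent direction there.

## 5 Conclusions

With expansion steps kept feasible, the convergence theorem for Algorithm DFL follows from two facts. Sufficient decrease drives the continuous steps to zero, and produces infinitely many iterations with no integer step. An improving direction at a limit point of those iterations would force a step bounded away from zero. The argument needs no assumption on $f$ beyond those of [8].

The convergence statements for DFL$_{\rm ord}$ and SDFL are false as printed, and we have proved them only for the amended algorithms. We have not examined whether the later methods derived from them need similar amendments.
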